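\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bo}[1]{\mathbf{#1}}
\newcommand{\M}{\boldsymbol{\Sigma}}
\newcommand{\Mt}{\tilde{\boldsymbol{\Sigma}}}
\newcommand{\Om}{\boldsymbol{\Omega}}
\newcommand{\Ph}{\boldsymbol{\Phi}}
\newcommand{\Ps}{\boldsymbol{\Psi}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\renewcommand{\S}{\mathbf{S}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Fr}{\mathrm{F}}
\newcommand{\ka}{\kappa}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\IW}{\mathrm{IW}}
\newcommand{\KL}{\mathrm{KL}}
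\newcommand{\ve}{\mathrm{vec}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Optimal shrinkage from the sample covariance matrix alone under elliptical sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how well a high-dimensional covariance matrix can be estimated when the sample covariance matrix (SCM) is all that has been kept of a random sample from an elliptical distribution. Optimal linear shrinkage depends on the sphericity $\gamma$ and the elliptical kurtosis $\ka$, and existing estimators return to the raw data to separate the two. We show that this is necessary. When the dimension $p$ is below the sample size $n$, the SCM of every compound Gaussian sample is distributed exactly as the SCM of a Gaussian sample with a random covariance matrix, and the threshold $p/n=1$ is sharp. We then solve two minimax problems as $p/n\to c$. If $\ka$ is known, the oracle mean squared error of Ollila and Raninen, kurtosis term included, is the minimax risk among all measurable functions of the SCM. If only a bound $\ka\le\bar\ka$ is known, the least possible worst-case excess over the oracle is $c\bar\ka^2/(4(1+\bar\ka))$ per dimension at unit scale. It is attained by linear shrinkage that assumes half of the largest feasible kurtosis. The second result holds among all functions of the SCM when $p<n$, and under a continuity condition for every $c$.
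\end{abstract}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{M}{ultivariate} data are often stored, transmitted or published only through their sample mean $\bar\x$ and \emph{sample covariance matrix} (SCM),
\[
\S=\frac1m\sum_{i=1}^n(\x_i-\bar\x)(\x_i-\bar\x)^\top,\qquad m=n-1 .
\]
For Gaussian data nothing is lost, and the shrinkage estimators of Chen et al.~\cite{chen} need only $\S$ and $n$. We determine what is lost for elliptical data.

Let $\x_1,\dots,\x_n$ be independent and identically distributed (i.i.d.) copies of $\x=\bmu+r\M^{1/2}\bo u$. Here $\M$ is positive definite, $\bo u$ is uniform on the unit sphere of $\mathbb R^p$, and $r$ is independent of $\bo u$ with $\E[r^2]=p$. The \emph{scale}, \emph{sphericity} and \emph{elliptical kurtosis} are
\[
\eta=\frac{\tr(\M)}p,\quad \gamma=\frac{p\tr(\M^2)}{\tr(\M)^2},\quad \ka=\frac{\E[r^4]}{p(p+2)}-1 .
\]
Ollila and Raninen \cite[Theorems 1--3]{OR} proved that
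\begin{align}
\var(\ve(\S))={}&\Big(\frac1m+\frac\ka n\Big)(\I+\bo K_p)(\M\otimes\M)\notag\\
&+\frac\ka n\,\ve(\M)\ve(\M)^\top. \label{eq:var}
\end{align}
They deduced that the mean squared error (MSE) of the \emph{regularized} SCM (RSCM) $\beta\S+\alpha\I$ is minimized at the \emph{oracle} values $\alpha_o=(1-\beta_o)\eta$ and
\begin{equation}\label{eq:oracle}
\beta_o=\frac{\gamma-1}{\gamma-1+\ka(2\gamma+p)/n+(\gamma+p)/m},
\end{equation}
where it equals $\MSE_o=(1-\beta_o)(\gamma-1)p\eta^2$.

All of our limits are taken in the regime
\begin{equation}
n\to\infty,\qquad p/n\to c\in(0,\infty). \tag{R1}
\end{equation}
There, the sphericity of $\S$ tends to $1+\theta+c$, where
\begin{equation}\label{eq:theta}
\theta=\gamma-1+c\ka .
\end{equation}
Thus it reveals only one combination of the two parameters in \eqref{eq:oracle}. The estimators of~\cite{OR,review} obtain $\ka$ from the marginal kurtoses of the raw data. The Ledoit--Wolf estimator~\cite{LW} and the recent extension of~\cite{chen} by Lewis~\cite{lewis} also use sample fourth moments. Yet $\S$ has $\min(p,m)$ nonzero eigenvalues, and only one more number is needed. Can it be extracted from $\S$? If not, what is the best that can be done with $\S$?

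It is known that the radial distribution affects the limiting spectrum of $\S$~\cite{elkaroui,biroli} and can invalidate sphericity tests~\cite{liyao}. Efron~\cite{efron} observed a related confounding between the row and column correlations of a data matrix. For Gaussian data, linear shrinkage is the Bayes rule for an inverse Wishart prior~\cite{haff,bun}. For elliptical noise, nonlinear shrinkage formulas are available when the noise law is known~\cite{bun}, and with an inverse Wishart prior linear shrinkage has been used as an approximation~\cite{lamrani}. To our knowledge, neither the minimax risk of estimators based on $\S$ for $\ka>0$ nor the cost of not knowing $\ka$ has been determined.

We obtain three results. First, if $p<n$, every compound Gaussian population has a \emph{Gaussian twin} whose SCM has exactly the same law. Second, for known $\ka$ and every $c$, no function of $\S$ improves on $\MSE_o$ in the worst case over populations with given $(\gamma,\ka)$. Third, for unknown $\ka$, we find the exact worst-case excess over $\MSE_o$ and a closed-form estimator that attains it. For $p\ge n$, the third result is proved under a continuity condition on the estimator.

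The proofs use several classical tools. The identity behind the twin is implicit in Khatri's work on matrix quadratic forms~\cite{khatri}. Our least favorable priors use the two representations of the matrix $t$-distribution~\cite{dickey,dawid}. That distribution has dependent rows, and the main technical step is to transfer its Bayes rule to i.i.d.\ samples.

Section~\ref{sec:twin} constructs the twin and shows that the condition $p<n$ is asymptotically sharp. Section~\ref{sec:guess} computes the risk of an RSCM that guesses the kurtosis. Section~\ref{sec:lf} develops the least favorable models, and Section~\ref{sec:main} proves the minimax theorems. Conclusions are drawn in Section~\ref{sec:concl}.

\emph{Notation:} We write $\langle\A,\B\rangle=\tr(\A^\top\B)$, $\|\cdot\|_\Fr$ for the Frobenius norm, $\|\cdot\|$ for the spectral norm, and $\bo K_p$ for the commutation matrix. The matrix $\Z$ is $m\times p$ with i.i.d.\ $\mathcal N(0,1)$ entries, and $W_p(\nu,\A)$ is the Wishart law. A random symmetric matrix is \emph{invariant} if its law is unchanged by orthogonal conjugation. The Kullback--Leibler divergence is $\KL$, equality in law is $=_d$, and ``w.h.p.'' means with probability tending to one.

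\section{The SCM as a mixture of Wishart matrices}\label{sec:twin}

An elliptical vector is \emph{compound Gaussian} (CG) if $\x=\bmu+\sqrt\tau\,\M^{1/2}\bo z$, where $\bo z$ is standard normal and the \emph{texture} $\tau>0$ is independent of $\bo z$ with $\E[\tau]=1$. In this case $\ka=\var(\tau)$. The $t_\nu$-distribution, $\nu>2$, has $\tau=(\nu-2)/\chi^2_\nu$.

Let $\bo T=\diag(\tau_1,\dots,\tau_n)$ contain the textures of the sample. Let the $m$ columns of $\bo J$ be an orthonormal basis of the vectors in $\mathbb R^n$ with zero sum, and let $\D=\diag(d_1,\dots,d_m)$ contain the eigenvalues of $\bo J^\top\bo T\bo J$ in decreasing order. The $d_i$ interlace the ordered textures. If the data matrix is multiplied by $\bo J^\top$ on the left and by $\M^{-1/2}$ on the right, then given $\bo T$ its columns are i.i.d.\ $\mathcal N_m(\bo 0,\bo J^\top\bo T\bo J)$. Hence, for all $n$ and $p$,
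\begin{equation}\label{eq:rep}
\S=_d\frac1m\M^{1/2}\Z^\top\D\Z\M^{1/2},
\end{equation}
with $\Z$ independent of $\D$.

\begin{theorem}\label{th:twin}
Let $\x_1,\dots,\x_n$ be an i.i.d.\ CG sample with $2\le p<n$. Let $\bU$ be a uniformly distributed $m\times p$ matrix with orthonormal columns, independent of $\D$, and put
\begin{equation}\label{eq:twin}
\Mt=\M^{1/2}\bU^\top\D\bU\M^{1/2}.
\end{equation}
Then $\S$ has the same law as the SCM of $n$ observations that, given $\Mt$, are i.i.d.\ $\mathcal N_p(\bmu,\Mt)$. Moreover, $\E[\Mt]=\M$, and if $\ka<\infty$,
\[
\var(\ve(\Mt))=a\big\{(\I+\bo K_p)(\M\otimes\M)+\ve(\M)\ve(\M)^\top\big\},
\]
where $a=\ka(n-1)/(n(n+1))$.
\end{theorem}

\begin{proof}
By linearity it suffices to treat $\M=\I$. In the polar decomposition $\Z=\bU\W^{1/2}$, the factor $\bU$ is uniform and independent of $\W\sim W_p(m,\I)$. With $\B=\bU^\top\D\bU$, we have
\[
\Z^\top\D\Z=\W^{1/2}\B\W^{1/2}=_d\B^{1/2}\W\B^{1/2},
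\]
because the last two matrices are both invariant and have the same eigenvalues. Given $\B$, the last one is $W_p(m,\B)$. This proves the first claim, and also $\E[\B]=\E[\S]=\I$.

Since $\B$ is invariant, $\var(\ve(\B))=a(\I+\bo K_p)+b\,\ve(\I)\ve(\I)^\top$ for some $a$ and $b$~\cite{tyler}. Computing $\var(s_{12})$ and $\cov(s_{11},s_{22})$ by conditioning on $\B$, and comparing with \eqref{eq:var}, gives
\[
a+\frac{1+a+b}m=\frac1m+\frac\ka n,\qquad b+\frac{2a}m=\frac\ka n .
\]
The solution is $a=b=\ka m/(n(m+2))$.
\end{proof}

Theorem~\ref{th:twin} explains the kurtosis terms of \eqref{eq:var}: they arise from the variation of a covariance matrix that might have generated Gaussian data. It also gives a finite sample lower bound for every texture law.

\begin{corollary}\label{cor:finite}
Let $2\le p<n$ and fix a CG law with $\M=\I$ and $0<\ka<\infty$. Put $v=ap(p+2)$ and $e=p(p+1)/m+\ka p(p+2)/n$. If an estimator $\F(\S)$ has MSE at most $\MSE_o+\varepsilon p\eta^2$ at this law and at all Gaussian laws, then
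\[
\varepsilon\ge\frac{v^3}{4e^2(p+v/p)} .
\]
Under \textup{(R1)}, the right side tends to $c\ka^3/(4(1+\ka)^2)$.
\end{corollary}

\begin{proof}
In the twin, $\E\|\B-\I\|_\Fr^2=v$, $\E\|\S-\I\|_\Fr^2=e$ and $\E[\S\mid\B]=\B$. The fixed rule $\I+(v/e)(\S-\I)$ therefore estimates $\B$ with MSE $v-v^2/e$, which bounds the average of $\MSE_o$ over $\B$. The average of $p\eta^2$ is $p+v/p$. Put $\rho=\varepsilon(p+v/p)$. Since $\MSE_o=0$ at $\M=\I$, the hypothesis gives
\[
\E\|\F(\S)-\I\|_\Fr^2\le\rho,\quad \E\|\F(\S)-\B\|_\Fr^2\le\rho+v-v^2/e .
\]
Thus $\sqrt v\le\sqrt\rho+(\rho+v-v^2/e)^{1/2}$, which implies $\rho\ge v^3/(4e^2)$.
\end{proof}

The next theorem shows that the twin ceases to exist for the $t$-distribution as soon as $c>1$.

\begin{theorem}\label{th:test}
Consider tests based on $\S$ of the hypothesis that the sample is Gaussian with unspecified $\M$.
\begin{enumerate}
\item[(a)] If $p<n$, the power at any CG law is at most the size.
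\item[(b)] Let $c>1$, $\nu>2$ and $K<\infty$. There are tests whose size tends to $0$ and whose power tends to $1$ at $t_\nu$-distributions with $\|\M\|\|\M^{-1}\|\le K$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) follows from Theorem~\ref{th:twin}. For (b), we use two standard bounds for a $j\times q$ standard normal matrix $\bo G$ \cite{gordon,ds}. Each holds with probability at least $1-e^{-s^2/2}$. If $j\le q$, the $j$th singular value of $\bo G$ is at least $\sqrt q-\sqrt j-s$. If $\A\succeq\bo 0$, then $\|\bo G\A^{1/2}\|\le\tr(\A)^{1/2}+(\sqrt j+s)\|\A\|^{1/2}$.

Let $\lambda_1\ge\dots\ge\lambda_m$ be the nonzero eigenvalues of $\S$, and let $\sigma_1\ge\dots\ge\sigma_p$ be those of $\M$. Fix $0<u<\min(1/4,c-1)$ and put $j=\lceil um\rceil$, $i_0=\lceil m/2\rceil$. In the Gaussian case, the $\lambda_i$ are distributed as the eigenvalues of $m^{-1}\sum_i\sigma_i\bo g_i\bo g_i^\top$, with i.i.d.\ standard normal $\bo g_i\in\mathbb R^m$. Keeping the first $i_0$ terms, or the first $m+j$ terms, shows that w.h.p.
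\[
\lambda_{i_0}\ge\sigma_{i_0}/16,\qquad \lambda_m\ge u^2\sigma_{m+j}/9 .
\]
Now restrict the sum to the $j$-dimensional orthogonal complement of $\bo g_1,\dots,\bo g_{m-j}$. The Courant--Fischer theorem and the second bound, with $s=\sqrt j$, give w.h.p.
\[
m\lambda_{m-j+1}\le2\sum_{i>m-j}\sigma_i+8j\sigma_{i_0}\le12j\sigma_{i_0}+2p\sigma_{m+j}.
\]
Hence, w.h.p.\ uniformly in $\M$,
\begin{equation}\label{eq:test}
\lambda_{m-j+1}\le200u\lambda_{i_0}+20cu^{-2}\lambda_m .
\end{equation}
We reject when \eqref{eq:test} fails.

Under the alternative, the $\lambda_i$ are the eigenvalues of $\D^{1/2}\Z\M\Z^\top\D^{1/2}/m$. As $c>1$, the condition number of $\Z\M\Z^\top$ is w.h.p.\ at most some $K'=K'(c,K)$. Any two of the ratios $\lambda_i/d_i$ then differ by a factor of at most $K'$. Let $\zeta$ be the quantile function of $\tau$. By interlacing, $d_{m-j+1}\to\zeta(u)$, $d_{i_0}\to\zeta(1/2)$ and $d_m\to0$ in probability. Since $P(\tau\le x)=o(x)$ as $x\downarrow0$, we can choose $u$ with $\zeta(u)>200K'u\,\zeta(1/2)$. Then \eqref{eq:test} fails w.h.p.
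\end{proof}

\section{Shrinkage with a guessed kurtosis}\label{sec:guess}

From now on, $\gamma\ge1$ and $\ka\ge0$ denote limits. A sequence of elliptical laws is \emph{regular of type} $(\gamma,\ka)$ if its sphericity and kurtosis tend to these values, and $\|\M\|/\eta$ and $\E[(r^2/p)^3]$ are bounded. With $\theta$ as in \eqref{eq:theta}, the limits of the oracle weight and of $\MSE_o/(p\eta^2)$ are
\begin{equation}\label{eq:Ro}
\beta_\infty=\frac{\theta-c\ka}{\theta+c},\qquad R_o(\gamma,\ka)=\frac{(\gamma-1)\,c(1+\ka)}{\gamma-1+c(1+\ka)} .
\end{equation}
An \emph{SCM-based estimator} $\F$ is any sequence of measurable matrix-valued functions $\F(\S)=\F_n(\S)$. Its worst-case risk and its \emph{regret} are
\begin{align*}
R_\F(\gamma,\ka)&=\sup\ \limsup_{n\to\infty}\frac{\E\|\F(\S)-\M\|_\Fr^2}{p\eta^2},\\
\Delta_\F(\gamma,\ka)&=R_\F(\gamma,\ka)-R_o(\gamma,\ka),
\end{align*}
where the supremum is over regular sequences of type $(\gamma,\ka)$.

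\begin{lemma}\label{lem:lln}
Along a regular sequence of type $(\gamma,\ka)$ with $\eta\to1$, the following limits hold in $L^1$:
\[
\frac{\tr(\S)}p\to1,\quad\frac{\langle\S,\M\rangle}p\to\gamma,\quad\frac{\|\S\|_\Fr^2}p\to1+\theta+c .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:var}, all three means converge to the stated values, and the first two variances are $O(1/n)$. The third variable is nonnegative, so it is enough to prove its convergence in probability. Take $\bmu=\bo 0$. Since $\E\|\bar\x\|^2=O(1)$, we may replace $\S$ by $\S_0=n^{-1}\sum_i\x_i\x_i^\top$, for which
\[
\frac{\|\S_0\|_\Fr^2}p=\frac pn\cdot\frac1n\sum_i\frac{\|\x_i\|^4}{p^2}+\frac1{n^2}\sum_{i\ne j}\frac{(\x_i^\top\x_j)^2}p .
\]
For symmetric $\A$, an elliptical law with kurtosis $\ka_n$ satisfies
\[
\E[(\x^\top\A\x)^2]=(1+\ka_n)\{\tr(\A\M)^2+2\tr((\A\M)^2)\}.
\]
So the mean of $\|\x_i\|^4/p^2$ tends to $1+\ka$. Its moment of order $3/2$ is bounded, and the weak law of large numbers shows that the first term tends to $c(1+\ka)$. Using the identity twice gives $\E[(\x_1^\top\x_2)^4]\le9(1+\ka_n)^2\tr(\M^2)^2=O(p^2)$. The second term therefore has variance $O(1/n)$, and its mean tends to $\gamma$.
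\end{proof}

Expanding the square, we see that if $\hat\beta\to\beta$ and $\hat\eta\to1$ in probability, then
\begin{equation}\label{eq:loss}
\frac1p\|\hat\beta\S+(1-\hat\beta)\hat\eta\I-\M\|_\Fr^2\to R_o+(\theta+c)(\beta-\beta_\infty)^2
\end{equation}
in probability. Lemma~\ref{lem:lln} also shows that $\theta$ is consistently estimated by
\[
\hat\theta=\max\big(0,\ p\tr(\S^2)/\tr(\S)^2-1-c\big).
\]
Given $\theta$, the kurtosis can have any value in $[0,\theta/c]$. A \emph{guess} is a continuous function $h$ with $0\le h(\theta)\le\theta/c$. It defines the RSCM
\begin{equation}\label{eq:Fh}
\F^h(\S)=\hat\beta\S+(1-\hat\beta)\frac{\tr(\S)}p\I,\qquad\hat\beta=\frac{\hat\theta-c\,h(\hat\theta)}{\hat\theta+c}.
\end{equation}
Up to finite sample corrections, this is the Ell2-RSCM of~\cite{OR} with $h(\hat\theta)$ in place of the sample kurtosis. The guess $h=0$ has the same limiting weight as the Gaussian rules of~\cite{chen}.

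\begin{lemma}\label{lem:upper}
For every guess $h$,
\[
\Delta_{\F^h}(\gamma,\ka)=\frac{c^2(\ka-h(\theta))^2}{\theta+c}.
\]
\end{lemma}

\begin{proof}
By scale equivariance, take $\eta=1$. We have $\|\F^h(\S)\|_\Fr\le\|\S\|_\Fr$, so the loss in \eqref{eq:loss} is uniformly integrable by Lemma~\ref{lem:lln}. Now take expectations and use \eqref{eq:Ro}.
\end{proof}

If $h(\hat\theta)$ is replaced by a consistent estimate of $\ka$, truncated to $[0,\hat\theta/c]$, the same argument gives zero regret. By the proof of Lemma~\ref{lem:lln}, one such estimate is $n^{-1}\sum_i\|\x_i-\bar\x\|^4/\tr(\S)^2-1$. Any unavoidable regret is thus the price of discarding this single number.

\section{Least favorable models}\label{sec:lf}

We now construct priors under which no function of $\S$ improves on the oracle RSCM.

Write $\Om\sim\IW_q(\ell,\A)$ if $\Om^{-1}\sim W_q(q+1+\ell,(\ell\A)^{-1})$, so that $\E[\Om]=\A$. We need four known facts; see \cite{dickey,dawid,muirhead} for the first three and \cite{bs} for the last.
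\begin{enumerate}
\item[(F1)] Let $\Om\sim\IW_p(\ell,\I)$, and given $\Om$ let $\Y$ have $k$ i.i.d.\ $\mathcal N_p(\bo 0,\Om)$ rows. Given $\Y$, the law of $\Om$ is $\IW_p(\ell+k,(\ell\I+\Y^\top\Y)/(\ell+k))$.
\item[(F2)] If $\bo R\sim\IW_m(\ell,\I)$ and $\bU$ is a fixed $m\times p$ matrix with orthonormal columns, then $\bU^\top\bo R\bU\sim\IW_p(\ell,\I)$.
\item[(F3)] For all $m$ and $p$, if $\Om$ and $\bo R$ are as above and independent of $\Z$, then $\Z\Om^{1/2}=_d\bo R^{1/2}\Z$. Both have density proportional to $\det(\I+\X^\top\X/\ell)^{-(\ell+m+p+1)/2}$.
\item[(F4)] If $q\to\infty$ and $q/\ell\to s\in(0,\infty)$, the spectral distribution of $\IW_q(\ell,\I)$ converges in probability to a law $G_s$ with mean $1$ and variance $s$. Its support is a compact interval in $(0,\infty)$, and the extreme eigenvalues converge to the endpoints.
\end{enumerate}
Explicitly, $G_s$ is the law of $1/((1+s)\omega)$, where $\omega$ has the Marchenko--Pastur law with mean $1$ and ratio $s/(1+s)$. Let $G_0$ be the point mass at $1$.

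A \emph{model of type} $(\gamma,\ka)$ consists of a random $\M$ and, given $\M$, an i.i.d.\ CG sample with texture law $G_\ka$. We require that $\tr(\M)/p\to1$ and $\tr(\M^2)/p\to\gamma$ in probability, and that $\|\M\|$ is w.h.p.\ below a constant. Letting the tolerances in these limits decrease slowly gives sets $\mathcal A_n$ with $P(\M\in\mathcal A_n)\to1$, such that every selection $\M_n\in\mathcal A_n$ defines a regular sequence of type $(\gamma,\ka)$ with $\eta\to1$. Hence the limits in Lemma~\ref{lem:lln} and \eqref{eq:loss} hold in probability in any model, and
\begin{equation}\label{eq:bayes}
\limsup_{n\to\infty}\frac1p\E\big[1_{\{\M\in\mathcal A_n\}}\|\F(\S)-\M\|_\Fr^2\big]\le R_\F(\gamma,\ka).
\end{equation}

Put $\bo L(\S)=\beta_\infty\S+(1-\beta_\infty)\I$. We call the model \emph{linear} if, for every sequence of measurable matrix-valued functions $\Ph$,
\begin{equation}\label{eq:linear}
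\langle\Ph(\S),\M-\bo L(\S)\rangle=o_P(\sqrt p)\,\|\Ph(\S)\|_\Fr .
\end{equation}

\begin{lemma}\label{lem:pyth}
In a linear model of type $(\gamma,\ka)$, every SCM-based estimator $\F$ satisfies, for every $N>0$,
\[
\Delta_\F(\gamma,\ka)\ge\limsup_{n\to\infty}\E[\min(x_n,N)^2],
\]
where $x_n=\|\F(\S)-\bo L(\S)\|_\Fr/\sqrt p$.
\end{lemma}

\begin{proof}
Fix $0<\varepsilon<N$. By \eqref{eq:loss}, and by \eqref{eq:linear} with $\Ph=\F-\bo L$, we have w.h.p.
\begin{align*}
\|\F(\S)-\M\|_\Fr^2/p&\ge x_n^2-2\varepsilon x_n+R_o-\varepsilon\\
&\ge\min(x_n,N)^2+R_o-(2N+1)\varepsilon .
\end{align*}
The last expression is bounded. Apply \eqref{eq:bayes} and let $\varepsilon\downarrow0$.
\end{proof}

\subsection{A family of priors}

Fix $\theta>0$ and $\ka\in[0,\theta/c]$, and let $\gamma=1+\theta-c\ka$. Set
\[
\ell=\Big\lceil\frac p\theta\Big\rceil,\qquad k=\Big\lceil\frac p{c\ka}-\frac p\theta\Big\rceil,
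\]
with $k=\infty$ if $\ka=0$. Then $p/\ell\to\theta$ and $m/(\ell+k)\to\ka$.

Draw $\Om\sim\IW_p(\ell,\I)$. Given $\Om$, draw $k+m$ i.i.d.\ $\mathcal N_p(\bo 0,\Om)$ rows. Collect the first $k$ in $\Y$ and the others in $\X$, and define
\begin{equation}\label{eq:prior}
\M=\frac{\ell\I+\Y^\top\Y}{\ell+k},\qquad\S^*=\frac{\X^\top\X}m .
\end{equation}
For $k\ge1$, write $\M=(1-w)\I+w\bC$, where $w=k/(\ell+k)$ and $\bC=\Y^\top\Y/k$. For $k=\infty$, set $w=1$ and $\M=\bC=\Om$. As $k$ increases, $\M$ moves from $\I$ to $\Om$, while \emph{the law of $\S^*$ does not change}. Finally, put
\[
\bo M(\A)=\frac{\ell\I+m\A}{\ell+m}.
\]

\begin{lemma}\label{lem:urn}
The construction \eqref{eq:prior} has the following properties.
\begin{enumerate}
\item[(a)] $\tr(\M)/p\to1$ and $\tr(\M^2)/p\to\gamma$ in probability. The norms $\|\M\|$, $\|\M^{-1}\|$ and, if $k\ge1$, $\|\bC\|$ are w.h.p.\ below a constant.
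\item[(b)] Let $k<\infty$, and let the diagonal matrix $\D^*$ contain the decreasing eigenvalues of an independent $\bo R\sim\IW_m(\ell+k,\I)$. Given $\Y$,
\[
\S^*=_d\frac1m\M^{1/2}\Z^\top\D^*\Z\M^{1/2}.
\]
\item[(c)] If $k\ge1$, the matrix $\Q^*=\bo M(\S^*)^{-1/2}\bC\,\bo M(\S^*)^{-1/2}$ is invariant and independent of $\S^*$, and $\tr(\Q^*)/p\to1$ in probability.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The case $k=0$ is trivial, and $k=\infty$ follows from (F4). Otherwise, given $\Om$, the matrix $\bC$ is distributed as the SCM of $k+1$ Gaussian observations. By (F4) and Lemma~\ref{lem:lln}, $\tr(\bC)/p\to1$ and
\[
\frac{\|\M-\I\|_\Fr^2}p=w^2\Big(\frac p\ell+\frac pk\Big)+o_P(1).
\]
The main term equals $p/\ell-p/(\ell+k)$, which tends to $\theta-c\ka=\gamma-1$. The norm bounds follow from (F4), the bound on the norm of a standard normal matrix, and $\M\succeq(1-w)\I$.

(b) Given $\Y$, (F1) shows that $\M^{-1/2}\Om\M^{-1/2}\sim\IW_p(\ell+k,\I)$. By (F3), $\X\M^{-1/2}=_d\bo R^{1/2}\Z$. The eigenvectors of $\bo R$ can be absorbed into $\Z$.

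(c) Write $\bo M=\bo M(\S^*)$. By (F1), $\Om_0=\bo M^{-1/2}\Om\bo M^{-1/2}$ has the law $\IW_p(\ell+m,\I)$ and is independent of $\X$. If $k=\infty$, then $\Q^*=\Om_0$. Otherwise, given $(\X,\Om_0)$, we have $k\Q^*\sim W_p(k,\Om_0)$. This gives invariance and independence, and the trace converges as in (a).
\end{proof}

Part (b) has the form \eqref{eq:rep}, but $\D^*$ does not come from i.i.d.\ textures. Although $\D$ and $\D^*$ will be close, this is not enough to compare arbitrary, possibly discontinuous, functions of $\S$ and $\S^*$. The next lemma shows that part (c) yields an orthogonality relation that survives any change of measure with divergence $o(p^2)$.

\subsection{Transfer to i.i.d.\ samples}

\begin{lemma}\label{lem:transfer}
Let $1\le k\le\infty$ and let $(\bC,\S^*)$ have the law $P^*$ given by \eqref{eq:prior}. Let $\S\succeq\bo 0$ be a random matrix on the same probability space, and let $P$ be the law of $(\bC,\S)$. Suppose that
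\[
\|\S\|=O_P(1),\qquad\|\S-\S^*\|_\Fr=o_P(\sqrt p),
\]
and $\KL(P\,\|\,P^*)=o(p^2)$. Then, for every measurable $\Ph$,
\[
\langle\Ph(\S),\bC-\bo M(\S)\rangle=o_P(\sqrt p)\,\|\Ph(\S)\|_\Fr .
\]
\end{lemma}

\begin{proof}
For a pair $(\bC,\A)$, write $\bo M=\bo M(\A)$ and define
\begin{gather*}
\Q=\bo M^{-1/2}\bC\bo M^{-1/2},\qquad\Ps=\bo M^{1/2}\Ph(\A)\bo M^{1/2},\\
\bar q=\frac{\tr(\Q)}p,\qquad\xi=\frac{\langle\Ps,\Q-\bar q\I\rangle}{\|\Ps\|_\Fr\|\Q\|},
\end{gather*}
with $0/0=0$. Under $P^*$, Lemma~\ref{lem:urn}(c) allows us to replace $\Q$ by $\bo O\Q\bo O^\top$, where $\bo O$ is an independent Haar matrix in $SO(p)$. For fixed $\Q$ and $\Ps$, the variable $\xi$ is then a function of $\bo O$ with mean zero and Lipschitz constant at most $2$ in the Frobenius norm. Such a function exceeds $s$ in absolute value with probability at most $2e^{-a_0ps^2}$, where $a_0>0$ is an absolute constant and $p\ge3$ \cite[Theorem~5.17]{meckes}. Thus the event $E=\{|\xi|>\varepsilon\sqrt p\}$ has $P^*(E)\le2e^{-a_0\varepsilon^2p^2}$. The data processing inequality for the indicator of $E$ gives
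\[
P(E)\log(1/P^*(E))\le\KL(P\,\|\,P^*)+\log2 .
\]
Hence $\xi=o_P(\sqrt p)$ under $P$.

Now take $\A=\S$. Then
\begin{align*}
|\langle\Ph(\S),\bC-\bar q\bo M\rangle|&=|\xi|\,\|\Ps\|_\Fr\|\Q\|\\
&\le|\xi|\,\|\bo M\|\,\|\bo M^{-1}\|\,\|\bC\|\,\|\Ph(\S)\|_\Fr .
\end{align*}
The three spectral norms are $O_P(1)$, since $\|\bo M(\A)^{-1}\|\le1+m/\ell$ for all $\A\succeq\bo 0$. The same bound gives $\|\bo M(\S)^{-1}-\bo M(\S^*)^{-1}\|_\Fr=o_P(\sqrt p)$. Therefore $\bar q=\tr(\Q^*)/p+o_P(1)=1+o_P(1)$. So $\|(\bar q-1)\bo M\|_\Fr=o_P(\sqrt p)$, and the claim follows.
\end{proof}

Let $\mathcal M_\ka$ be the model in which $\M$ has the prior \eqref{eq:prior} and the i.i.d.\ textures have the law $G_\ka$. It has type $(\gamma,\ka)$ by Lemma~\ref{lem:urn}(a).

\begin{lemma}\label{lem:models}
\textup{(a)} For every $c$, the model $\mathcal M_\ka$ is linear. Its SCM can be coupled with $\S^*$ so that $\|\S-\S^*\|_\Fr=o_P(\sqrt p)$, and $\|\S\|$ is w.h.p.\ below a constant.

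\textup{(b)} If $p<n$ and $\ka>0$, the Gaussian twin of $\mathcal M_\ka$, with covariance matrix \eqref{eq:twin}, is a linear model of type $(1+\theta,0)$.
\end{lemma}

\begin{proof}
We first compare $\D$ and $\D^*$ for $\ka>0$, taking them independent. Both spectral distributions converge to $G_\ka$: the first by interlacing and the law of large numbers, and the second by (F4). The spectrum of $\D$ always lies in a fixed compact interval of $(0,\infty)$, and that of $\D^*$ does so w.h.p. Since both are ordered, it follows that $\|\D-\D^*\|_\Fr=o_P(\sqrt p)$ and
\[
\delta_n=\frac1m\sum_{i=1}^m\frac{(d_i-d_i^*)^2}{d_id_i^*}=o_P(1).
\]
Furthermore, $\delta_n$ is at most a constant times $\tr(\bo R+\bo R^{-1})/m$. This is bounded in $L^2$, because the diagonal entries of $\bo R$ and $\bo R^{-1}$ are distributed as $(\ell+k)/\chi^2_{\ell+k+2}$ and $\chi^2_{m+1+\ell+k}/(\ell+k)$. Hence $\E[\delta_n]\to0$. The symmetrized divergence between $\mathcal N_m(\bo 0,\D)$ and $\mathcal N_m(\bo 0,\D^*)$ equals $m\delta_n/2$, so
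\begin{equation}\label{eq:kl}
\E\big[\KL(\mathcal N_m(\bo 0,\D)\,\|\,\mathcal N_m(\bo 0,\D^*))\big]=o(p).
\end{equation}

(a) If $\ka=0$, take $\S=\S^*$. Otherwise take $\Y$, $\D$, $\D^*$, $\Z$ independent, and define $\S$ by \eqref{eq:rep} and $\S^*$ by Lemma~\ref{lem:urn}(b), using the same $\Z$. Then
\[
\|\S-\S^*\|_\Fr\le\|\M\|\,\frac{\|\Z\|^2}m\,\|\D-\D^*\|_\Fr=o_P(\sqrt p).
\]
In both cases $\|\S\|\le\|\M\|\|\D\|\|\Z\|^2/m$ is w.h.p.\ below a constant.

If $k=0$, then $\M=\bo L(\S)=\I$, and the model is linear. Let $k\ge1$. For $\ka>0$, given $(\Y,\D,\D^*)$, the matrices $\S$ and $\S^*$ are the same function of $p$ i.i.d.\ vectors from $\mathcal N_m(\bo 0,\D)$ and $\mathcal N_m(\bo 0,\D^*)$, respectively. The chain rule and data processing bound $\KL(P\,\|\,P^*)$ by $p$ times \eqref{eq:kl}. For $\ka=0$ the divergence is zero. So Lemma~\ref{lem:transfer} applies. Finally,
\[
\M-\bo L(\S)=w(\bC-\bo M(\S))+\Big(\frac{wm}{\ell+m}-\beta_\infty\Big)(\S-\I).
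\]
Since $w\to1-c\ka/\theta$ and $m/(\ell+m)\to\theta/(\theta+c)$, the last coefficient tends to zero. This proves \eqref{eq:linear}.

(b) Take $\Y$, $\D$, $\D^*$, $\bU$ and $\W\sim W_p(m,\I)$ independent. Define $\Mt$ by \eqref{eq:twin}, and put
\begin{gather*}
\bC=\M^{1/2}\bU^\top\D^*\bU\M^{1/2},\\
\S=\Mt^{1/2}\W\Mt^{1/2}/m,\qquad\S^*=\bC^{1/2}\W\bC^{1/2}/m .
\end{gather*}
Since $\bU^\top\D^*\bU=_d\bU^\top\bo R\bU$, (F2) shows that $\bC\sim\IW_p(\ell+k,\M)$ given $\Y$. By (F1), its marginal law is $\IW_p(\ell,\I)$. So this pair $(\bC,\S^*)$ has the law $P^*$ that corresponds to $k=\infty$.

We have $\|\Mt-\bC\|_\Fr\le\|\M\|\|\D-\D^*\|_\Fr=o_P(\sqrt p)$, and both spectra lie w.h.p.\ in a fixed compact interval of $(0,\infty)$. By (F4), the twin is thus a model of type $(1+\theta,0)$. The matrix square root is Lipschitz in the Frobenius norm on such matrices, so $\|\S-\S^*\|_\Fr=o_P(\sqrt p)$. Also $\|\S\|=O_P(1)$.

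The laws $\mathcal N_p(\bo 0,\Mt)$ and $\mathcal N_p(\bo 0,\bC)$ are the images of the two laws in \eqref{eq:kl} under the same map $\M^{1/2}\bU^\top$. Each SCM is formed from $m$ such vectors, so $\KL(P\,\|\,P^*)$ is at most $m$ times \eqref{eq:kl}. Lemma~\ref{lem:transfer} applies. In its conclusion we may replace $\bC$ by $\Mt$, and $\bo M(\S)$ by $(\theta\S+c\I)/(\theta+c)$, since both changes are $o_P(\sqrt p)$ in the Frobenius norm. This is \eqref{eq:linear} for the type $(1+\theta,0)$.
\end{proof}

\section{Optimal estimation from the SCM}\label{sec:main}

\subsection{Known kurtosis}

The oracle \eqref{eq:oracle} is by definition the best linear function $\beta\S+\alpha\I$. In the worst case over $\M$, it is also the best of all functions of $\S$.

\begin{theorem}\label{th:known}
For all $c>0$, $\gamma\ge1$ and $\ka\ge0$,
\[
\min_\F R_\F(\gamma,\ka)=\frac{(\gamma-1)\,c(1+\ka)}{\gamma-1+c(1+\ka)},
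\]
where the minimum is over all SCM-based estimators. It is attained, for all $\gamma$ simultaneously, by $\F^h$ with $h(\theta)=\min(\ka,\theta/c)$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:upper} gives the upper bound. If $\theta=0$, the right side is zero. Otherwise Lemmas~\ref{lem:pyth} and~\ref{lem:models}(a) give $\Delta_\F(\gamma,\ka)\ge0$.
\end{proof}

Thus no processing of $\S$ can remove the factor $1+\ka$. By contrast, robust estimators that reweight the observations have a limiting loss for the normalized covariance matrix that does not depend on the texture~\cite{cm}.

\subsection{Unknown kurtosis}

Call $\F$ \emph{stable} if
\[
\|\A_n-\B_n\|_\Fr^2=o(p)\ \Longrightarrow\ \|\F(\A_n)-\F(\B_n)\|_\Fr^2=o(p)
\]
for all sequences $\A_n,\B_n\succeq\bo 0$ with bounded spectral norms and $\tr(\A_n)/p\to1$. Every $\F^h$ is stable, since $\hat\beta$ is a continuous function of $\tr(\S)/p$ and $\tr(\S^2)/p$.

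\begin{theorem}\label{th:main}
Let $\mathcal F$ be the class of all SCM-based estimators if $p<n$ for all $n$, and the class of stable ones otherwise. For all $\F\in\mathcal F$, $\gamma\ge1$ and $\ka\ge0$,
\begin{equation}\label{eq:tradeoff}
\sqrt{\Delta_\F(\gamma,\ka)}+\sqrt{\Delta_\F(\gamma+c\ka,0)}\ge\frac{c\ka}{\sqrt{\theta+c}} .
\end{equation}
Consequently, for every $\bar\ka>0$,
\begin{equation}\label{eq:minimax}
\min_{\F\in\mathcal F}\ \sup_{\gamma\ge1,\ 0\le\ka\le\bar\ka}\Delta_\F(\gamma,\ka)=\frac{c\,\bar\ka^2}{4(1+\bar\ka)} .
\end{equation}
The minimum is attained by the RSCM \eqref{eq:Fh} with
\begin{equation}\label{eq:half}
h(\theta)=\tfrac12\min(\bar\ka,\theta/c).
\end{equation}
\end{theorem}

\begin{proof}
The regrets are nonnegative by Theorem~\ref{th:known}, so we may assume $\ka>0$. Consider two linear models with the same $\theta$, of types $(\gamma,\ka)$ and $(\gamma',\ka')$. Denote their SCMs by $\S,\S'$ and their linear rules by $\bo L,\bo L'$. Suppose that they are coupled so that
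\begin{equation}\label{eq:couple}
\|\S-\S'\|_\Fr+\|\F(\S)-\F(\S')\|_\Fr=o_P(\sqrt p).
\end{equation}
The two weights in \eqref{eq:Ro} differ by $c|\ka-\ka'|/(\theta+c)$, and $\|\S-\I\|_\Fr^2/p\to\theta+c$. Hence, in probability,
\[
\frac{\|\bo L(\S)-\bo L'(\S')\|_\Fr}{\sqrt p}\to N:=\frac{c|\ka-\ka'|}{\sqrt{\theta+c}} .
\]
By the triangle inequality, the distances $x_n,x_n'$ of Lemma~\ref{lem:pyth} satisfy $\min(x_n,N)+\min(x_n',N)\ge N-o_P(1)$. Minkowski's inequality and Lemma~\ref{lem:pyth} now give
\begin{equation}\label{eq:pair}
\sqrt{\Delta_\F(\gamma,\ka)}+\sqrt{\Delta_\F(\gamma',\ka')}\ge\frac{c|\ka-\ka'|}{\sqrt{\theta+c}} .
\end{equation}

If $p<n$, use $\mathcal M_\ka$ and its Gaussian twin. Both are linear by Lemma~\ref{lem:models}. Theorem~\ref{th:twin}, applied conditionally on $\M$, lets us take $\S=\S'$, so \eqref{eq:couple} holds for every $\F$.

If $\F$ is stable, use $\mathcal M_\ka$ and $\mathcal M_{\ka'}$, for any $\ka'\in[0,\theta/c]$. The law of $\S^*$ is the same for both, so we can join the two couplings of Lemma~\ref{lem:models}(a) by drawing $\S$ and $\S'$ independently given $\S^*$. There are then a constant $K_0$ and numbers $\varepsilon_n\to0$ such that, w.h.p., $\|\S\|,\|\S'\|\le K_0$, $|\tr(\S)/p-1|\le\varepsilon_n$ and $\|\S-\S'\|_\Fr^2\le\varepsilon_np$. By stability, the supremum of $\|\F(\S)-\F(\S')\|_\Fr^2$ over such pairs is $o(p)$. So \eqref{eq:couple} holds again. In both cases, \eqref{eq:pair} with $\ka'=0$ is \eqref{eq:tradeoff}.

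At $(\gamma,\ka)=(1,\bar\ka)$ we have $\theta+c=c(1+\bar\ka)$. One of the two regrets in \eqref{eq:tradeoff} is therefore at least the right side of \eqref{eq:minimax}. Conversely, $0\le\ka\le\min(\bar\ka,\theta/c)$ on the whole parameter set. By Lemma~\ref{lem:upper}, the regret of the guess \eqref{eq:half} is at most
\[
\frac{\min(c\bar\ka,\theta)^2}{4(\theta+c)} .
\]
This is largest at $\theta=c\bar\ka$, where it equals the right side of \eqref{eq:minimax}.
\end{proof}

By Lemma~\ref{lem:upper}, every guess with $h(\theta)\in[0,\ka]$ attains equality in \eqref{eq:tradeoff}. The inequality thus describes the exact tradeoff between Gaussian and heavy-tailed populations. In particular, if $\F\in\mathcal F$ has zero regret whenever $\ka=0$, then
\[
\Delta_\F(\gamma,\ka)\ge\frac{c^2\ka^2}{\gamma-1+c(1+\ka)}\quad\text{for all }(\gamma,\ka).
\]
The right side is the regret of the rules that simply assume Gaussianity. No estimator in $\mathcal F$ can be more robust than they are without losing accuracy at $\ka=0$. Their worst-case regret over $\ka\le\bar\ka$ is four times the optimum \eqref{eq:minimax}.

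For stable estimators, more is true. At each value of $\theta$, some guess is at least as good at every kurtosis.

\begin{corollary}\label{cor:complete}
Let $c>0$, $\theta>0$ and let $\F$ be stable. There is a number $\ka_*\in[0,\theta/c]$ such that
\[
\Delta_\F(1+\theta-c\ka,\ka)\ge\frac{c^2(\ka-\ka_*)^2}{\theta+c}\quad\text{for all }\ka\in[0,\theta/c].
\]
\end{corollary}

\begin{proof}
For each $\ka$, the values $\ka_*\in[0,\theta/c]$ that satisfy the inequality form a compact interval containing $\ka$. By \eqref{eq:pair}, any two of these intervals intersect. Hence they all have a common point.
\end{proof}

As an example, take $c=1/2$ and $\bar\ka=1$. The types $(1,1)$ and $(3/2,0)$ both have $\theta=1/2$. Their oracle weights are $0$ and $1/2$, and their oracle risks are $0$ and $1/4$. Assuming either type costs a regret of $1/4$ at the other. The rule \eqref{eq:half} uses the weight $1/4$ and has regret $1/16$ at both, and no function of $\S$ has a smaller regret at both.

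Finally, for $c>1$ a weaker bound holds without stability, provided that singular $\M$ are allowed in the definition of $R_\F$. Every SCM-based estimator then satisfies
\begin{equation}\label{eq:sing}
\sup_{\gamma\ge1,\ 0\le\ka\le\bar\ka}\Delta_\F(\gamma,\ka)\ge\frac{c\,\bar\ka^2}{4(1+\bar\ka)}-(c-1).
\end{equation}
To see this, multiply an $m$-variate CG sample of type $(\gamma',\ka)$ by $\sqrt{p/m}$ and pad it with zeros to dimension $p$. The result has the same scale and type $(c\gamma',\ka)$. The leading $m\times m$ block of $(m/p)\F$ is an estimator for the original problem, whose aspect ratio is $1$. The normalized loss of $\F$ is at least $p/m$ times that of this block. Since $x\mapsto xy/(x+y)$ is $1$-Lipschitz for $x\ge0$ and $y>0$, \eqref{eq:Ro} shows that the oracle risk in dimension $p$ exceeds $c$ times the oracle risk in dimension $m$ by at most $c-1$. Now \eqref{eq:sing} follows from Theorem~\ref{th:main} in dimension $m<n$, whose lower bound uses only CG laws.

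\section{Conclusion}\label{sec:concl}

We determined the cost of reducing an elliptical sample to its SCM. For $p<n$, the SCM cannot distinguish a random texture from correlation. With known kurtosis, the oracle MSE of~\cite{OR} is the asymptotic minimax risk among all functions of the SCM. With kurtosis known only to be at most $\bar\ka$, the worst-case regret is $c\bar\ka^2/(4(1+\bar\ka))$, and it is attained by guessing half of the largest feasible kurtosis. This regret disappears if $\sum_i\|\x_i-\bar\x\|^4$ is stored together with the SCM. For $c>1$, we proved the exact regret for stable estimators and the bound \eqref{eq:sing} for arbitrary ones. Whether an unstable estimator can improve on \eqref{eq:minimax} in that regime remains open.

\end{document}
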